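# Universal prediction of computable probability distributions with oracles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequential predictor is universal if its excess logarithmic loss per symbol tends to zero on every computable source. No universal predictor is computable. We determine exactly which oracles compute one: those that are high, and those that can name, for each $n$-bit program, a sequence which departs from the output of the program within the first $o(n)$ bits. The same oracles are needed for asymptotically optimal guessing under 0–1 loss, and for predicting every computable sequence with cumulative loss $o(\log n)$. The characterization extends to every regular sublinear rate of redundancy, including the leading constant, and each such rate is optimal for some low oracle. We also show that predicting computable distributions takes strictly more computational power than predicting computable sequences, although identifying them in the limit does not.

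## 1 Introduction

This article answers the following question about sequential prediction, which we first state informally.

> **(1)** Data arrive one bit at a time from an unknown computable probability distribution. How much computational power does it take to forecast them, in the long run, as well as someone who knows the distribution?

Putnam [18] observed that some incomputability is unavoidable: a computable forecaster fails on the computable sequence that always takes the less expected value. Solomonoff [19] showed that the task is accomplished by the universal lower semicomputable semimeasure $\mathbf M$. Leike and Hutter [14] located $\mathbf M$ and its variants in the arithmetical hierarchy, and another line of work replaces $\mathbf M$ by predictors that consult a reflective oracle [6, 13]. Sterkenburg [20] gives a recent survey. These works measure the cost of particular solutions, whereas (1) asks what every solution must contain.

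For the neighbouring task of identification in the limit, the corresponding question has been answered. An oracle $A$ is *high* if $A'\geq_T\emptyset''$. By Martin [15], this holds exactly when $A$ computes a function that dominates every computable function. Adleman and Blum [1] proved that the oracles which identify all computable sequences are the high ones. Barmpalias and Stephan [4] proved the same for the identification of computable measures from random data; see also [3]. A predictor never has to name a hypothesis, so weaker oracles may suffice for it.

To make (1) precise, call infinite binary sequences *reals*, and write $\mu(\sigma)$ for the probability that a real drawn from the measure $\mu$ begins with the string $\sigma$. A *predictor* is a probability measure $P$ that is positive on all strings. After seeing $\sigma$, it forecasts the bit $b$ with probability $P(b\mid\sigma)=P(\sigma b)/P(\sigma)$. Logarithms are in base 2.

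**Definition 1.1 (Success of predictors).** The *redundancy* and the *regret* of $P$ against $\mu$, and its *loss* on a real $X$, are
$$
R_n(\mu,P)=\sum_{|\sigma|=n}\mu(\sigma)\log\frac{\mu(\sigma)}{P(\sigma)},\qquad
R^*_n(\mu,P)=\max_{|\sigma|=n}\log\frac{\mu(\sigma)}{P(\sigma)},\qquad
L_n(X,P)=-\log P(X{\upharpoonright}n).
$$
The predictor is *universal* if $R_n(\mu,P)=o(n)$ for every computable measure $\mu$.

A *guessing rule* is a map $G$ from strings to bits. Its *excess error* $E_n(\mu,G)$ is its expected number of wrong guesses on the first $n$ bits, minus that of the rule which always guesses a bit of largest conditional $\mu$-probability. The rule is *universal* if $E_n(\mu,G)=o(n)$ for every computable $\mu$.

These are the usual criteria of universal prediction [16]. With them, (1) becomes the following problem.

> **(2)** Which oracles compute a universal predictor, and what redundancy can a given oracle achieve?

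The case of bounded redundancy follows from known results. An oracle is *PA* if it computes a total binary extension of every binary-valued partial computable function. High oracles achieve bounded redundancy (Lemma 2.2). So do PA oracles, since they compute a measure that majorizes $\mathbf M$ [7]. Conversely, if $P$ has bounded loss on $X$, then $X$ is obtained from a finite string by always appending the bit that $P$ prefers. Thus $P$ computes a list of reals that includes all computable ones, and by Jockusch [10] only high or PA oracles do so.

For unbounded redundancy, the closest result that we know is due to Greenberg, Miller and Nies [9]. They construct a compression function for prefix-free complexity that is not PA, and such a function yields redundancy $O(\log n)$. We know of no earlier characterization for universality, or for any unbounded rate.

Our answer uses a quantitative form of diagonal noncomputability. Fix an acceptable list $(\varphi_d)$ of the partial computable functions on strings, and let $U(0^d1y)=\varphi_d(y)$. Inputs of $U$ are called *programs*.

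**Definition 1.2 (Diagonalizers).** A *diagonalizer* is a function $f$ that assigns a real $f(p)$ to every program $p$. Its *overlap* $\operatorname{ov}_f(n)$ is the greatest length of a common prefix of $f(p)$ and $U(p)$, over all halting programs with $|p|\le n$. It is $0$ if there are no such programs.

So a diagonalizer of small overlap only has to rule out, for each program, one short prefix of the output. Our main result is that this ability is equivalent to universal prediction for all oracles that are not high.

**Theorem 1.3.** *The following are equivalent for an oracle $A$.*

- (a) *$A$ computes a universal predictor.*
- (b) *$A$ computes a universal guessing rule.*
- (c) *$A$ computes a predictor $P$ with $L_n(X,P)=o(\log n)$ for every computable real $X$.*
- (d) *$A$ is high, or computes a diagonalizer with overlap $o(n)$.*
- (e) *$A$ is high, or computes a predictor $P$ with $R^*_n(\mathbf M,P)=o(n)$.*

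The correspondence preserves rates of convergence. By a *rate* we mean a computable, nondecreasing, unbounded function $g:[1,\infty)\to(0,\infty)$ such that $g(x)/x$ is nonincreasing and tends to $0$. Examples are $\sqrt x$, $\frac12\log(1+x)$ and $\log(1+\log(1+x))$. The $o(1)$ terms below may depend on $\mu$ or $X$.

**Theorem 1.4.** *For every rate $g$, the following are equivalent for an oracle $A$.*

- (a) *$A$ computes a predictor $P$ with $R^*_n(\mu,P)\le(1+o(1))\,g(n)$ for every computable measure $\mu$.*
- (b) *$A$ computes a predictor $P$ with $R_n(\mu,P)\le(1+o(1))\,g(n)$ for every computable measure $\mu$.*
- (c) *$A$ computes a predictor $P$ with $L_n(X,P)\le(1+o(1))\,g(\log n)$ for every computable real $X$.*
- (d) *$A$ is high, or computes a diagonalizer with overlap at most $(1+o(1))\,g(n)$.*

The resulting hierarchy is strict, even between constant multiples of one rate. Moreover, it is strict among the *low* oracles, those with $A'\le_T\emptyset'$.

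**Theorem 1.5.** *For every rate $g$ there is a low oracle that satisfies the conditions of Theorem 1.4 for $g$, and fails them for $cg$ whenever $c\in(0,1)$ is rational.*

Finally we consider linear redundancy. With $P$ ranging over the $A$-computable predictors, and $\mu$ and $X$ over the computable measures and reals, let
$$
\rho(A)=\inf_P\,\sup_\mu\,\limsup_n\frac{R_n(\mu,P)}{n},\qquad
\kappa(A)=\inf_P\,\sup_X\,\limsup_n\frac{L_n(X,P)}{\log n}.
$$

**Theorem 1.6.** *For every oracle $A$,*
$$\rho(A)=\frac{\kappa(A)}{1+\kappa(A)},$$
*where the right side is $1$ if $\kappa(A)=\infty$. Every computable number in $(0,1)$ equals $\rho(A)$ for some low $A$.*

When one guesses the bit that a predictor prefers, each mistake costs the predictor at least one unit of loss. Hence, for every $\varepsilon>0$, some oracle eventually makes at most $\varepsilon\log n$ mistakes on the first $n$ bits of every computable real, and yet computes no universal predictor or guessing rule. So measures need stronger oracles than reals for prediction, while by [1, 4] they need the same oracles for identification.

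We use several existing techniques. The treatment of oracles that are not high follows Kjos-Hanssen, Merkle and Stephan [12]. Measures that are uniform apart from designated deterministic bits are used against learners in [4]. Our two coding lemmas are random-coding arguments of a familiar kind [5, 21], and list decoding was applied to oracles by Monin [17]. The low oracles are built by bushy tree forcing [2, 11].

Section 2 constructs predictors, and Section 3 extracts diagonalizers from them. Section 4 builds the oracles of Theorems 1.5 and 1.6. Section 5 gives further consequences.

## 2 Background and the easier implications

An oracle computes a measure if it computes its values on strings to any precision. The uniform measure is denoted by $\lambda$. For a set $S$ of strings of one length, $\lambda_S$ is the measure that outputs a uniformly chosen member of $S$ followed by fair bits, and $\lambda_\emptyset=\lambda$. Of $\mathbf M$ we need three facts [22]: it is lower semicomputable, $\sum_{|\sigma|=n}\mathbf M(\sigma)\le1$, and every computable measure is at most a constant multiple of it.

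For a measure $\mu$ we have $R_n(\mu,P)\le R_n^*(\mu,P)$, and both quantities are nondecreasing in $n$. If $J$ is a set of positions among the first $n$, then the marginals on $J$ satisfy the data processing inequality
$$D(\mu_J\,\|\,P_J)\le R_n(\mu,P),\tag{3}$$
where $D$ is Kullback–Leibler divergence. Every rate satisfies $g(cx)\le c\,g(x)$ for $c\ge1$.

### 2.1 Mixtures, horizons and high oracles

Let $w(i)=1/((i+1)(i+2))$, so that $\sum_{i\ge0}w(i)=1$. Call an $A$-computable predictor *exact* if its values are rationals that $A$ computes exactly. The following fact is standard.

> **(4)** If $Q_0,Q_1,\dots$ are uniformly $A$-computable measures, then $A$ computes an exact predictor $P$ with $P\ge w(i)Q_i/4$ for all $i$.

To see this, start from $(\lambda+\sum_i w(i)Q_i)/2$. Round its forecasts after strings of length $n$ to rationals, keeping at least a fraction $1-2^{-n-2}$ of each of the two probabilities.

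We call $P$ a *mixture* of the $Q_i$. By (4), making a predictor exact increases its redundancy, regret and loss by at most a constant. We therefore assume that all given predictors are exact. Likewise, every computable measure is at most a constant multiple of an exact computable predictor.

We will often build one measure $Q_k$ for each horizon $k$. Mixing them costs $O(\log k)$, which is too much for slow rates. The next lemma reduces the cost.

**Lemma 2.1 (Removing the horizon).** *Let $g$ be a rate and let $(Q_k)$ be uniformly $A$-computable measures. Then $A$ computes a predictor $P$ such that for every large $k$ there is $k'\ge k$ with*
$$g(k')\le g(k)+O(1)\quad\text{and}\quad Q_{k'}\le O(g(k)^2)\cdot P.$$

*Proof.* The function $g$ is unbounded, and $g(m+1)-g(m)\le g(m)/m\le g(1)$. So for each $j\ge0$ we can effectively find an integer $m_j$ with $j<g(m_j)<j+g(1)+1$. Let $P$ be a mixture of the $Q_{m_j}$. Given $k$, take $j=\lceil g(k)\rceil$ and $k'=m_j$. ∎

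The next fact is folklore.

**Lemma 2.2 (High oracles).** *Every high oracle computes a predictor with bounded regret against each computable measure.*

*Proof.* Let $F$ dominate all computable functions. For $e,c\in\mathbb N$, let $P_{e,c}(1\mid\sigma)=\varphi_e(\sigma)$ if this computation returns a rational in $(0,1)$ within $F(|\sigma|)+c$ steps. Otherwise let $P_{e,c}(1\mid\sigma)=1/2$. These predictors are uniformly $F$-computable, and they include every exact computable predictor. Take their mixture. ∎

For the other oracles we use the following argument from [12].

**Lemma 2.3 (Oracles that are not high).** *Suppose that $A$ is not high and that $V$ is an infinite $A$-c.e. set of halting programs. Then there is a computable $t$ such that infinitely many $p\in V$ halt within $t(|p|)$ steps.*

*Proof.* Let $F(n)$ be the running time of the first program of length at least $n$ that is enumerated into $V$. Since $F\le_T A$, some nondecreasing computable $t$ has $t(n)\ge F(n)$ infinitely often. For each such $n$, the corresponding program $p$ halts within $t(n)\le t(|p|)$ steps. ∎

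### 2.2 From diagonalizers to predictors

A diagonalizer excludes one value for each question that we ask. With suitable questions, these exclusions leave only a short list of candidates.

**Lemma 2.4 (Lists from exclusions).** *Given $n,q\ge1$, one can compute $T=n2^{q+1}$ functions $h_j:\{0,1\}^n\to\{0,1\}^q$, $j<T$, with the following property. For all values $v_j\in\{0,1\}^q$, fewer than $q2^{q+1}$ strings $x$ satisfy $h_j(x)\ne v_j$ for every $j$.*

*Proof.* Put $s=q2^{q+1}$. It suffices that every set of $s$ strings is mapped onto $\{0,1\}^q$ by some $h_j$.

Choose the functions independently and uniformly at random. For a fixed set, one function fails to be onto with probability at most $2^q(1-2^{-q})^s\le2^qe^{-2q}<2^{-q}$. So all of them fail with probability less than $2^{-qT}=2^{-ns}$. There are at most $2^{ns}$ sets, so suitable functions exist. Exhaustive search finds them. ∎

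**Lemma 2.5 (Regret from overlap).** *There is a constant $c_0$ such that every diagonalizer $f$ uniformly computes predictors $Q_n$, $n\ge2$, with*
$$R_n^*(\mathbf M,Q_n)\le q+3\log q+O(1),\qquad\text{where } q=1+\operatorname{ov}_f(n+c_0\log n).$$

*Proof.* For the moment fix any $q$ with $1\le q\le n$. Enumerate without repetition the pairs $(\sigma,a)$ such that $|\sigma|=n$, $a$ is a positive integer and $\mathbf M(\sigma)>a2^{q-n}$. There are at most $2^{n-q}$ of them. For $i<2^{n-q}$, let $\sigma_i$ be the string in the $i$th pair, if that pair exists. If $\sigma$ occurs $a(\sigma)$ times among the $\sigma_i$, then
$$\mathbf M(\sigma)\le(a(\sigma)+1)\,2^{q-n}.\tag{5}$$

Take the functions $h_j$ of Lemma 2.4. Let $p_{i,j}$ be a program that waits for $\sigma_i$ and then outputs $h_j(\sigma_i)$. It uses $n-q$ bits for $i$, another $q+1+\lceil\log n\rceil$ bits for $j$, and $O(\log n)$ bits for everything else. So $|p_{i,j}|\le n+c_0\log n$ for a constant $c_0$. With $f$ we compute the sets
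$$S_i=\{x\in\{0,1\}^n:\ h_j(x)\ne f(p_{i,j}){\upharpoonright}q\ \text{ for all } j<T\}.$$
Each has fewer than $q2^{q+1}$ elements. Let $Q_{n,q}$ be the average of the measures $\lambda_{S_i}$ over $i<2^{n-q}$. Put $Q_{n,q}=\lambda$ when $q=0$ or $q>n$, and let $Q_n=\sum_q w(q)Q_{n,q}$.

Now let $q$ be as in the statement. If $q>n$, the bound follows from $Q_n\ge\lambda/2$. Otherwise, whenever $\sigma_i$ exists, the output $h_j(\sigma_i)$ differs from $f(p_{i,j}){\upharpoonright}q$ for every $j$. Hence $\sigma_i\in S_i$, and
$$Q_{n,q}(\sigma)\ge \frac{a(\sigma)\,2^{q-n}}{q2^{q+1}}.$$
By (5), every $\sigma$ of length $n$ satisfies
$$\mathbf M(\sigma)\le q2^{q+1}Q_{n,q}(\sigma)+2^q\lambda(\sigma)\le O(q^32^q)\,Q_n(\sigma).\qquad∎$$

### 2.3 From reals to measures

The next lemma is one half of the formula in Theorem 1.6.

**Lemma 2.6.** *For every $A$ we have $\rho(A)\le\kappa(A)/(1+\kappa(A))$.*

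*Proof.* The predictor $\lambda$ shows that $\rho(A)\le1$, so we may assume that $\kappa(A)$ is finite. Take a rational $c>\kappa(A)$. Then $A$ computes a predictor $P$ such that every computable $X$ has $L_m(X,P)\le c\log m$ for all large $m$. Put $k(n)=\lfloor n/(1+c)\rfloor$.

It suffices to compete against exact computable predictors $\mu$. For each $n\ge1$, compute a list of $2^{k(n)}$ strings of length $n$ in which each $\sigma$ occurs at least $\lfloor2^{k(n)}\mu(\sigma)\rfloor$ times. Let $X_\mu$ be the concatenation of these lists. The positions of the $n$th list do not depend on $\mu$, and they lie among the first $n^22^{k(n)}$.

Let $Q_n$ draw a real from $P$, read these positions as a list, and output a uniformly chosen entry followed by fair bits. For large $n$, the list that is read equals the $n$th list of $X_\mu$ with probability at least $n^{-2c}2^{-ck(n)}$. Therefore, for $|\sigma|=n$,
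$$\mu(\sigma)\le n^{2c}\,2^{ck(n)}Q_n(\sigma)+2^{\,n-k(n)}\lambda(\sigma).$$
Both $ck(n)$ and $n-k(n)$ equal $cn/(1+c)+O(1)$. So a mixture of $\lambda$ and the $Q_n$ has regret at most $cn/(1+c)+O(\log n)$ against $\mu$. Now let $c$ decrease to $\kappa(A)$. ∎

## 3 From predictors to diagonalizers (harder)

A first attempt would be to present the predictor with a source that prints a random $k$-bit program followed by its output. There are two obstacles. This source is not computable, because programs may diverge. Also, redundancy is an average, so a universal predictor may fail on a small fraction of the programs, while a diagonalizer has to deal with all of them.

We remove the second obstacle by encoding the data before sampling from it. Sections 3.1 and 3.2 establish the following principle.

> **(6)** The first $2^k$ bits of a computable real can be encoded in a computable distribution on strings of length about $k$, so that small redundancy on the distribution gives small loss on all $2^k$ bits.

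Thus a horizon of about $k$ bits has room for a table with one entry for each $k$-bit program. In Section 3.3 we fill the table with time-bounded outputs, and Lemma 2.3 then removes the first obstacle.

### 3.1 Codes that preserve entropy

**Lemma 3.1 (List decoding in divergence).** *Given $k,q\ge1$, one can compute a function $\Gamma:\{0,1\}^{2^k}\times\{0,1\}^k\to\{0,1\}^q$ with the following property. Let $\nu_x$ be the distribution of the concatenation $u\,\Gamma(x,u)$ for uniform $u\in\{0,1\}^k$. Then for every distribution $\pi$ on $\{0,1\}^{k+q}$ and every integer $j$ with $0\le j\le q-4$,*
$$|\{x:\ D(\nu_x\,\|\,\pi)\le j\}|<2^{j+4}.$$

*Proof.* Put $N=2^k$ and $Z=2^q$. For a nonempty set $S\subseteq\{0,1\}^N$, let $H_u(S)$ be the entropy of $\Gamma(x,u)$ when $x$ is uniform in $S$. We first find $\Gamma$ such that
$$\frac1N\sum_u H_u(S)>\log|S|-4\qquad\text{whenever } 1\le|S|\le Z.\tag{7}$$

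Choose all values of $\Gamma$ independently and uniformly. Fix $u$ and a set $S$ of size $s\le Z$. Let $s_v$ be the number of $x\in S$ with $\Gamma(x,u)=v$. With $0^0=1$, we have
$$2^{s(\log s-H_u(S))}=\prod_v s_v^{s_v}.$$
Since $m^m\le e^m\,m!$, the expectation of this product is
$$\sum_{(s_v)}\frac{s!}{Z^s}\prod_v\frac{s_v^{s_v}}{s_v!}\ \le\ \binom{Z+s-1}{s}\frac{s!\,e^s}{Z^s}\ \le\ (2e)^s.$$
By independence over $u$ and Markov's inequality, (7) fails for $S$ with probability at most $(2e/16)^{sN}$. There are at most $2^{sN}$ sets of size $s$, and $N\ge2$. So the probability that (7) fails for some set is at most
$$\sum_{s\ge1}(e/4)^{sN}\le\sum_{s\ge1}(e^2/16)^s<1.$$
After exponentiation, (7) is an inequality between integers. Hence exhaustive search finds a suitable $\Gamma$.

Now suppose that $S$ consists of $2^{j+4}\le Z$ strings $x$ with $D(\nu_x\|\pi)\le j$. Let $\bar\nu$ be the average of the $\nu_x$ over $S$. Each $\nu_x$ has entropy $k$, so
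$$j\ \ge\ \frac1{|S|}\sum_{x\in S}D(\nu_x\|\pi)\ =\ H(\bar\nu)-k+D(\bar\nu\|\pi)\ \ge\ \frac1N\sum_uH_u(S)\ >\ j,$$
which is a contradiction. ∎

### 3.2 The transfer lemma

We now concatenate the distributions $\nu_x$ into measures. To preserve leading constants, each block must be much longer than everything before it. A single measure then misses most scales, so we distribute the scales among finitely many measures.

Fix positive rationals $\beta,\varepsilon$. For $i\ge0$ let
$$k_i=\lceil(1+\varepsilon)^i\rceil,\qquad q_i=\lceil\beta k_i\rceil,$$
and let $m$ be the least integer with $(1+\varepsilon)^m\ge1+1/\varepsilon$.

**Definition 3.2 (Block measures).** Let $X$ be a computable real and let $0\le a<m$. The *block measure* $\mu_a=\mu_a^{X,\beta,\varepsilon}$ outputs independent blocks numbered $a,a+m,a+2m,\dots$, in this order. Block $i$ has the distribution $\nu_x$ of Lemma 3.1, with parameters $k_i,q_i$ and $x=X{\upharpoonright}2^{k_i}$. The *layout* of $\mu_a$ is the set of positions occupied by the last $q_i$ bits of each of its blocks $i$.

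Block measures are computable. Given the past, a bit in the layout is determined, and any other bit is fair. The layout is computable uniformly in $\beta,\varepsilon,a$, and it does not depend on $X$.

**Lemma 3.3 (Transfer).** *Every exact predictor $P$ uniformly computes measures $Q_k$ with the following property. For a computable real $X$ and positive rationals $\beta,\varepsilon$, put*
$$N_k=\lceil(1+\beta)(1+\varepsilon)^3k\rceil,\qquad d_k=\max_{a<m}R_{N_k}\big(\mu_a^{X,\beta,\varepsilon},P\big).$$
*Then all large $k$ with $d_k\le\beta k-5$ satisfy*
$$-\log Q_k(X{\upharpoonright}2^k)\le d_k+2\log(d_k+3)+O(1),$$
*where the constant depends only on $\beta$ and $\varepsilon$.*

*Proof.* It suffices to construct $Q_k$ uniformly in $\beta$ and $\varepsilon$. Mixing over all pairs $(\beta,\varepsilon)$ then costs a constant for each pair.

Given $k$, let $i$ be least with $k_i\ge k$. Then $k_i\le(1+\varepsilon)k+1$. Let $a$ be the residue of $i$ modulo $m$, and let $J$ be the set of positions of block $i$ in $\mu_a$. This set does not depend on $X$. By the choice of $m$, the block ends by position
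$$(1+\beta)(1+\varepsilon)^i\sum_{r\ge0}(1+\varepsilon)^{-rm}+O(i)\ \le\ (1+\beta)(1+\varepsilon)^2k+O(\log k).$$
For large $k$ this is less than $N_k$.

For $j\ge0$ let
$$S_j=\{x\in\{0,1\}^{2^{k_i}}:\ D(\nu_x\|P_J)\le j\},\qquad Q_k=\sum_j w(j)\,\lambda_{S_j}.$$
Membership in $S_j$ is decidable from $P$, because $2^{2^{k_i}D(\nu_x\|P_J)}$ is a rational that $P$ computes exactly.

Let $x=X{\upharpoonright}2^{k_i}$ and $j=\lceil d_k\rceil$. The marginal of $\mu_a$ on $J$ is $\nu_x$, so (3) gives $x\in S_j$. If $d_k\le\beta k-5$, then $j\le q_i-4$, and Lemma 3.1 gives $|S_j|<2^{j+4}$. Hence
$$Q_k(X{\upharpoonright}2^k)\ge Q_k(x)\ge w(j)\,2^{-j-4},$$
which is the required bound. ∎

### 3.3 The diagonalizer of a predictor

**Lemma 3.4 (Diagonalization from small loss).** *Suppose that $A$ is not high and computes the exact predictor $P$. Then $A$ computes a diagonalizer $f$ with the following property. Let $h:\mathbb N\to\mathbb N$ be any computable function with $h(k)\le k$, such that every computable $X$ satisfies*
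$$L_{k2^{k+1}}(X,P)<h(k)\quad\text{for all large }k.$$
*Then, for all but finitely many halting programs $p$, the longest common prefix of $f(p)$ and $U(p)$ is shorter than $h(|p|)$.*

*Proof.* Assign consecutive intervals of positions to the programs, in length-lexicographic order, giving $p$ an interval $J_p$ of length $|p|$. The intervals of the programs of length $k$ lie among the first $k2^{k+1}$ positions.

Define the first $|p|$ bits of $f(p)$ one at a time, always choosing a bit whose conditional probability under the marginal $P_{J_p}$ is at most $1/2$. Let the remaining bits be $0$. Then
$$P_{J_p}(f(p){\upharpoonright}j)\le2^{-j}\qquad\text{for } j\le|p|.\tag{8}$$

Given $h$, let $V$ be the set of halting programs $p$ such that $U(p)$ begins with $f(p){\upharpoonright}h(|p|)$. This set is $A$-c.e. Suppose that it is infinite, and take $t$ from Lemma 2.3.

Define a computable real $X$ as follows. If $p$ halts within $t(|p|)$ steps, write $U(p)$ on $J_p$, truncated or padded with zeros as needed. Otherwise write zeros on $J_p$. For infinitely many $p$, the content of $J_p$ then begins with $f(p){\upharpoonright}h(|p|)$. For such $p$ and $k=|p|$, inequality (8) gives $L_{k2^{k+1}}(X,P)\ge h(k)$. This contradicts the hypothesis on $h$. ∎

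### 3.4 Proof of Theorem 1.3

**(a) implies (b).** Let $G$ guess a bit of largest conditional probability under the universal predictor $P$. Its excess error probability after $\sigma$ is at most $2|\mu(1\mid\sigma)-P(1\mid\sigma)|$. Pinsker's inequality, the chain rule for divergence and the Cauchy–Schwarz inequality give the standard bound [16]
$$E_n(\mu,G)=O\big(\sqrt{nR_n(\mu,P)}\big)=o(n).$$

**(b) implies (c).** Let $G$ be a universal guessing rule. For a layout $I$ and a rational $\eta\in(0,1/2)$, let $P_{I,\eta}$ give probability $1-\eta$ to the guess of $G$ at positions in $I$, and forecast $1/2$ elsewhere.

Let $\mu$ be a block measure with layout $I$. Outside $I$ all guesses are equally good, and inside $I$ the best rule never errs. So $E_n(\mu,G)$ is the expected number of mistakes of $G$ at those of the first $n$ positions that lie in $I$. By the chain rule,
$$R_n(\mu,P_{I,\eta})\le n\log\frac1{1-\eta}+E_n(\mu,G)\log\frac1\eta.$$
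Let $P$ be a mixture of all the $P_{I,\eta}$. Since $\eta$ can be arbitrarily small, $R_n(\mu,P)=o(n)$ for every block measure $\mu$.

Apply Lemma 3.3 to $P$ with $\beta=\varepsilon=1$. For each computable $X$ we have $d_k=o(k)$, and so $-\log Q_k(X{\upharpoonright}2^k)=o(k)$. A mixture of the $Q_k$ therefore has loss $o(k)$ on $X{\upharpoonright}2^k$. Taking $k=\lceil\log n\rceil$ gives (c).

**(c) implies (d).** Suppose that $A$ is not high, and take $f$ from Lemma 3.4. Since $\log(k2^{k+1})\sim k$, the lemma applies with $h(k)=\lfloor\varepsilon k\rfloor$ for every rational $\varepsilon\in(0,1)$. So $\operatorname{ov}_f(n)\le\varepsilon n$ for all large $n$.

**(d) implies (e).** If $A$ computes a diagonalizer with overlap $o(n)$, take a mixture of the predictors $Q_n$ of Lemma 2.5.

**(e) implies (a).** If $A$ is high, use Lemma 2.2. Otherwise use $R_n(\mu,P)\le R_n^*(\mathbf M,P)+O(1)$. ∎

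### 3.5 Proof of Theorem 1.4

Clause (a) implies (b), since $R_n\le R_n^*$.

**(b) implies (c).** Apply Lemma 3.3 to the given predictor. Fix a computable $X$ and a rational $\varepsilon>0$, and put $\beta=\varepsilon$. There are finitely many measures $\mu_a$, so
$$d_k\le(1+o(1))\,g(N_k)\le\big((1+\varepsilon)^4+o(1)\big)\,g(k).$$
This is $o(k)$, so the bound of the lemma holds for all large $k$. The measures $Q_k$ do not depend on $\varepsilon$, and hence
$$-\log Q_k(X{\upharpoonright}2^k)\le(1+o(1))\,g(k).$$
Let $P'$ be the predictor that Lemma 2.1 gives for $(Q_k)$. For $k=\lceil\log n\rceil$ and the corresponding $k'$,
$$L_n(X,P')\le-\log Q_{k'}(X{\upharpoonright}2^{k'})+O(\log g(k))\le(1+o(1))\,g(\log n).$$

**(c) implies (d).** Suppose that $A$ is not high, and take $f$ from Lemma 3.4. For a rational $\varepsilon>0$, choose a computable integer function $h(k)\le k$ with $h(k)=(1+\varepsilon)g(k)+O(1)$. The lemma applies because $g(\log(k2^{k+1}))\sim g(k)$. So $\operatorname{ov}_f(n)\le(1+\varepsilon)g(n)+O(1)$ for every such $\varepsilon$.

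**(d) implies (a).** If $A$ is high, use Lemma 2.2. Otherwise take the $Q_n$ of Lemma 2.5. Since $g(n+c_0\log n)\sim g(n)$, every computable $\mu$ has $R_n^*(\mu,Q_n)\le(1+o(1))g(n)$. The predictor $P$ of Lemma 2.1 then satisfies
$$R^*_n(\mu,P)\le R^*_{n'}(\mu,Q_{n'})+O(\log g(n))\le(1+o(1))\,g(n).\qquad∎$$

### 3.6 Proof of the formula in Theorem 1.6

By Lemma 2.6, it remains to show that $\kappa(A)\le\rho(A)/(1-\rho(A))$ when $\rho(A)<1$.

Take a rational $\beta>\rho(A)/(1-\rho(A))$, so that $\rho(A)(1+\beta)<\beta$. Choose $r>\rho(A)$ and a rational $\varepsilon>0$ with $r(1+\beta)(1+\varepsilon)^3<\beta$. Let $P$ be an $A$-computable predictor whose redundancy against each computable measure is eventually at most $rn$.

In Lemma 3.3 we then have $d_k\le\beta k-5$ for each computable $X$ and all large $k$. So a mixture of the $Q_k$ has loss at most $\beta k+O(\log k)$ on $X{\upharpoonright}2^k$. Hence $\kappa(A)\le\beta$. ∎

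## 4 Oracles with a prescribed redundancy

Bushy tree forcing separates diagonally noncomputable functions with different bounds [2; 11, Theorems 3.8 and 3.10]. In those results one of the two bounds is produced by the construction. We need a lower bound that matches a given upper bound to first order. We obtain it by choosing one string that defeats the predictor above most of the possible initial segments of the oracle.

**Lemma 4.1 (Diagonalizers that predict badly).** *Let $\ell:\mathbb N\to\mathbb N$ be computable, nondecreasing and unbounded, with $\ell\ge2$. Put*
$$W(n)=\sum_{i<n}2^{\,i-\ell(i)}.$$
*Let $(n_k)$ be a computable sequence of natural numbers with $n_k\to\infty$ and $W(n_k)+\ell(n_k)=o(2^k)$. Then there is a low oracle $A$ such that:*

- (i) *$A$ computes a diagonalizer $f$ with $\operatorname{ov}_f(n)<\ell(n)$ for all $n$;*
- (ii) *for every $A$-computable predictor $P$ and every $\gamma<1$, there is a computable real $X$ with $L_{2^{k+1}}(X,P)\ge\gamma\,\ell(n_k)$ for infinitely many $k$.*

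We first derive the remaining theorems from the lemma.

*Proof of Theorem 1.5.* Choose $\ell(n)=g(n)+O(1)$ and $n_k=k$. As $\ell$ tends to infinity, $W(k)=o(2^k)$, so the lemma applies. By (i), the oracle satisfies Theorem 1.4(d) for $g$. By (ii) with $c<\gamma<1$, it fails Theorem 1.4(c) for the rate $cg$. ∎

*Proof of the second clause of Theorem 1.6.* Given a computable $\alpha\in(0,1)$, choose
$$\ell(n)=\alpha n+O(1),\qquad n_k=\frac{k-\sqrt k}{1-\alpha}+O(1).$$
Then $W(n_k)=O(2^{k-\sqrt k})$, so the lemma applies. By (i), a mixture of the predictors of Lemma 2.5 shows that $\rho(A)\le\alpha$. By (ii), $\kappa(A)\ge\alpha/(1-\alpha)$. The formula of Theorem 1.6 now gives $\rho(A)\ge\alpha$. ∎

The rest of this section proves Lemma 4.1.

### 4.1 Bushy trees and conditions

List the programs in length-lexicographic order as $p_0,p_1,\dots$. A *node* is a finite sequence $\tau$ with $\tau(e)\in\{0,1\}^{\ell(|p_e|)}$ for all $e<|\tau|$. The oracle $A$ will be an infinite path through the tree of nodes, and $f(p_e)$ will be $A(e)$ followed by zeros.

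We recall the notion of bigness [11] in its inductive form. A set $C$ of nodes is *$b$-big above $\tau$* if $\tau\in C$, or if $C$ is $b$-big above at least $b$ children of $\tau$. Otherwise it is *$b$-small above $\tau$*. For c.e. sets $C$, bigness is a c.e. relation, uniformly in an index of $C$. A $b$-small set is $b'$-small for all $b'\ge b$. We use three standard facts.

- **(B1)** If $B$ is $b$-small above $\tau$, then it is $b$-small above all but at most $b-1$ children of $\tau$.
- **(B2)** If a union of $j$ sets is $jb$-big above $\tau$, then one of the sets is $b$-big above $\tau$.
- **(B3)** If $B$ is $b$-small and $C$ is $b$-big above $\tau$, then $B$ is $b$-small above some $\tau'\in C$ that extends $\tau$.

The first is immediate from the definition. The other two follow by induction on the definition of bigness, using the pigeonhole principle and (B1) respectively.

A *condition* is a triple $(\sigma,B,b)$ such that:

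- $B$ is a c.e. set of nodes, given by an index and closed under extension;
- $B$ is $b$-small above the node $\sigma$;
- $\sigma$ and all its extensions have at least $2b$ children.

We extend a condition by extending $\sigma$ and enlarging $B$, possibly changing $b$. By (B1), $\emptyset'$ can lengthen $\sigma$ as much as we like while keeping $B$ and $b$.

We start with the empty node, $b=2$, and the set $B_0$ of nodes $\tau$ such that $\tau(e)$ is a prefix of $U(p_e)$ for some $e<|\tau|$. A node outside $B_0$ has at most one child in $B_0$, so this is a condition.

### 4.2 The construction

Using $\emptyset'$, we build a sequence of conditions, each extending the previous one, whose nodes grow without bound. We carry out the following two steps for all $e\ge0$ and $s\ge2$, in some computable order. In each step $(\sigma,B,b)$ is the current condition, and $\Phi_e$ is the $e$th Turing functional.

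**Deciding the jump at $e$.** Lengthen $\sigma$ until it has at least $4b$ children. Let $C=\{\tau:\Phi_e^\tau(e){\downarrow}\}$. If $C$ is $b$-big above $\sigma$, use (B3) to pass to a condition $(\tau',B,b)$ with $\tau'\in C$. Otherwise pass to $(\sigma,B\cup C,2b)$, which is a condition by (B2).

**Defeating $\Phi_e$ with precision $s$.** For a number $k$, write $n=n_k$ and $q=\ell(n)-\lceil\log b\rceil-2$. Call $k$ *suitable* if
$$k>s,\qquad 2^n>|\sigma|,\qquad q\ge(1-1/s)\,\ell(n),\qquad 2bW(n)+q<2^k.$$
Suitability is decidable, and all large $k$ are suitable.

For suitable $k$, let $S$ be the set of nodes extending $\sigma$ that assign values to exactly the programs of length less than $n$. The members of $S$ and their extensions have at least $2^{\ell(n)}\ge4b2^q$ children. Call $\tau\in S$ *good* if $B$ is $b$-small above $\tau$.

By (B1), and since $1-y\ge4^{-y}$ for $0\le y\le1/2$, the fraction of good nodes in $S$ is at least
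$$\prod_{|\sigma|\le i<2^n-1}\big(1-b\,2^{-\ell(|p_i|)}\big)\ \ge\ 4^{-bW(n)}\ >\ \delta,\qquad\text{where }\delta=2^{\,q-2^k}.\tag{9}$$

Let $C$ be the set of nodes $\tau'$ such that $\Phi_e^{\tau'}(k)$ converges to a code of a rational probability distribution on $\{0,1\}^{2^k}$. For $x\in\{0,1\}^{2^k}$, let $C_x$ consist of those $\tau'\in C$ whose distribution gives $x$ probability at most $2^{-q}$. These sets are c.e. and closed under extension. Any $2^q$ of the sets $C_x$, for distinct $x$, together cover $C$.

Define a partial computable function $\theta$ as follows. On input $0^k$ with $k$ suitable, search for a string $x\in\{0,1\}^{2^k}$ with the property

> **(10)** for at least a fraction $1-\delta$ of the nodes $\tau\in S$, one of the sets $B$ and $C_x$ is $b$-big above $\tau$.

Output the first $x$ that is found. By the padding lemma we can compute a suitable $k$ that is an index of $\theta$. Fix this $k$, so that $U(0^k10^k)\simeq\theta(0^k)$. Since $S$ is finite, $\emptyset'$ can decide between the following two cases.

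*Case 1: $C$ is $b2^q$-small above some good $\tau$.* By (B2), the set $B\cup C$ is $b2^{q+1}$-small above $\tau$. Pass to the condition $(\tau,\,B\cup C,\,b2^{q+1})$.

*Case 2: $C$ is $b2^q$-big above every good $\tau$.* By (B2), for each good $\tau$ there are fewer than $2^q$ strings $x$ such that $C_x$ is $b$-small above $\tau$. Average over the $2^{2^k}$ strings $x$. For one of them, the good nodes above which $C_x$ is $b$-small form less than a fraction $\delta$ of $S$. This string satisfies (10), so $\theta(0^k)$ is defined.

Let $x=\theta(0^k)$. By (9) and (10), there is a good $\tau$ above which $C_x$ is $b$-big. Use (B3) to pass to a condition $(\tau',B,b)$ with $\tau'\in C_x$.

### 4.3 Verification

Let $A$ be the union of the nodes of the conditions. The sets $B$ increase and are closed under extension, and none contains the node of its own condition. So no initial segment of $A$ lies in any of them. For $B_0$, this gives (i). It also shows that the step for the jump at $e$ decides whether $\Phi_e^A(e)$ converges. The construction is computable in $\emptyset'$, so $A$ is low, and in particular it is not high.

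For (ii), by increasing $\gamma$ we may assume that $\gamma$ is rational and that $P$ is exact. Choose $e$ such that, for each $k$, the value $\Phi_e^A(k)$ is the marginal $\pi_k$ of $P$ on the positions $[2^k,2^{k+1})$. Since $\Phi_e^A(k)$ is always a distribution, Case 1 never occurs for this $e$.

So for each $s$, Case 2 provides $k>s$ such that $U(0^k10^k)$ is a string $x$ of length $2^k$ with $-\log\pi_k(x)\ge(1-1/s)\,\ell(n_k)$. Hence the $A$-c.e. set
$$V=\{0^k10^k:\ U(0^k10^k)\text{ is a string $x$ of length $2^k$ with } -\log\pi_k(x)\ge\gamma\,\ell(n_k)\}$$
is infinite.

Take $t$ from Lemma 2.3. Let $X$ contain $U(0^k10^k)$ on the positions $[2^k,2^{k+1})$ whenever this program halts within $t(2k+1)$ steps with an output of length $2^k$. Let all other bits of $X$ be $0$. Then $X$ is computable, and $L_{2^{k+1}}(X,P)\ge\gamma\,\ell(n_k)$ for infinitely many $k$. This completes the proof of Lemma 4.1. ∎

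## 5 Concluding remarks and further questions

We defined universality in expectation, but a pathwise criterion leads to the same oracles. Suppose that for each computable $\mu$,
$$\limsup_n\frac1n\log\frac{\mu(X{\upharpoonright}n)}{P(X{\upharpoonright}n)}\le0$$
holds $\mu$-almost surely. For the predictor $(P+\lambda)/2$ the logarithm is at most $n+1$, so this predictor is universal by Fatou's lemma. Conversely, Lemma 2.2 and Theorem 1.3(e) give the inequality for every $X$. Requiring it on all Martin-Löf $\mu$-random reals, in the manner of [4], is therefore equivalent too.

Among the c.e. oracles, prediction is as hard as identification. A diagonalizer with overlap $o(n)$ computes a diagonally noncomputable function, and by Arslanov's completeness criterion a c.e. set that computes such a function is Turing complete. So a c.e. oracle computes a universal predictor exactly when it is high.

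In general, however, a universal predictor need not even compute a random real. Greenberg and Miller [8] showed that for every computable, nondecreasing, unbounded $h\ge2$, some $h$-bounded diagonally noncomputable function computes no Martin-Löf random real. Given a rate $g$, take $\ell=g+O(1)$ as in Section 4. Let $e(p)$ be an index of the constant partial function whose value is the number coded by the first $\ell(|p|)$ bits of $U(p)$. Choose $h$ so slow that $h(e(p))\le2^{\ell(|p|)}$ for all $p$. Their function, evaluated at the indices $e(p)$, then gives a diagonalizer with overlap below $\ell$. By Theorem 1.4 it computes a predictor with regret at most $(1+o(1))g(n)$.

Two questions remain. Theorem 1.4 determines the redundancy to first order, and we do not know whether the logarithmic terms in Lemmas 2.5 and 3.3 are necessary. Also, our block measures are not stationary. On stationary ergodic sources, redundancy $o(n)$ is achieved without any oracle. It would be interesting to know which oracles achieve a given rate on all the computable ones.

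## References

1. L. M. Adleman and M. Blum. Inductive inference and unsolvability. *J. Symbolic Logic* 56(3):891–900, 1991.
2. K. Ambos-Spies, B. Kjos-Hanssen, S. Lempp and T. A. Slaman. Comparing DNR and WWKL. *J. Symbolic Logic* 69(4):1089–1104, 2004.
3. G. Barmpalias, N. Fang and F. Stephan. Equivalences between learning of data and probability distributions, and their applications. arXiv:1801.02566, 2018.
4. G. Barmpalias and F. Stephan. Algorithmic learning of probability distributions from random data in the limit. arXiv:1710.11303, 2017.
5. P. Elias. Zero error capacity under list decoding. *IEEE Trans. Inform. Theory* 34(5):1070–1074, 1988.
6. B. Fallenstein, N. Soares and J. Taylor. Reflective variants of Solomonoff induction and AIXI. In *Artificial General Intelligence*, 60–69, 2015.
7. J. N. Y. Franklin, F. Stephan and L. Yu. Relativizations of randomness and genericity notions. *Bull. London Math. Soc.* 43(4):721–733, 2011.
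8. N. Greenberg and J. S. Miller. Diagonally non-recursive functions and effective Hausdorff dimension. *Bull. London Math. Soc.* 43(4):636–654, 2011.
9. N. Greenberg, J. S. Miller and A. Nies. Highness properties close to PA-completeness. arXiv:1912.03016, 2019.
10. C. G. Jockusch. Degrees in which the recursive sets are uniformly recursive. *Canad. J. Math.* 24:1092–1099, 1972.
11. M. Khan and J. S. Miller. Forcing with bushy trees. arXiv:1503.08870, 2015.
12. B. Kjos-Hanssen, W. Merkle and F. Stephan. Kolmogorov complexity and the recursion theorem. *Trans. Amer. Math. Soc.* 363(10):5465–5480, 2011.
13. D. Kusum. Solomonoff induction with reflective oracles. arXiv:2611.14454, 2026.
14. J. Leike and M. Hutter. On the computability of Solomonoff induction and AIXI. *Theoret. Comput. Sci.* 716:28–49, 2018.
15. D. A. Martin. Classes of recursively enumerable sets and degrees of unsolvability. *Z. Math. Logik Grundlagen Math.* 12:295–310, 1966.
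16. N. Merhav and M. Feder. Universal prediction. *IEEE Trans. Inform. Theory* 44(6):2124–2147, 1998.
17. B. Monin. An answer to the Gamma question. In *Logic in Computer Science (LICS)*, 2018.
18. H. Putnam. "Degree of confirmation" and inductive logic. In *The Philosophy of Rudolf Carnap*, 761–783. Open Court, 1963.
19. R. J. Solomonoff. Complexity-based induction systems: comparisons and convergence theorems. *IEEE Trans. Inform. Theory* 24(4):422–432, 1978.
20. T. F. Sterkenburg. Solomonoff induction. arXiv:2603.20274, 2026.
21. S. P. Vadhan. Pseudorandomness. *Found. Trends Theor. Comput. Sci.* 7(1–3):1–336, 2012.
22. A. K. Zvonkin and L. A. Levin. The complexity of finite objects and the development of the concepts of information and randomness by means of the theory of algorithms. *Russian Math. Surveys* 25(6):83–124, 1970.
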